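# Two-Slot Dynamic Advertising Auctions Have No Fully Polynomial Approximation Scheme unless P = PSPACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider a website that auctions advertising slots over many periods to advertisers who leave once they have sold their item. With one slot, the optimal mechanism ranks the advertisers by an index. We prove that with two identical slots, or any larger fixed number, it is PSPACE-hard to approximate the optimal revenue from $N$ advertisers within relative error $N^{-\eta}$, for every fixed $\eta>0$. The discount factor is part of the input. The result holds for independent uniform values, a polynomial horizon, and data written in unary. Unless PSPACE = MA, mechanisms of this accuracy cannot in general be implemented by polynomial-size circuits.

The proof goes through a classical problem: preemptive scheduling of exponential jobs on two identical machines to minimize expected weighted completion time. We show that this problem is strongly PSPACE-complete and has no fully polynomial approximation scheme unless P = PSPACE, although its deterministic version has one. Our results do not exclude approximation within a fixed relative error.

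## 1. INTRODUCTION

An advertiser with one item to sell needs a slot only until the item is sold. The ads that a website displays today therefore determine who competes for its slots tomorrow. Menache, Ozdaglar, Srikant and Acemoglu [10] formulated this as a dynamic mechanism design problem and reduced revenue maximization to stochastic scheduling. For one slot and regular value distributions they solved it: the slot goes to the advertiser with the largest positive product of selling probability and virtual valuation (the $q\nu$ rule).

For several slots, [10] gives a dynamic program whose state is the set of remaining advertisers. It also gives a two-slot example in which the optimal priority between two advertisers depends on who sold first. The $q\nu$ rule is offered as a heuristic, and it loses up to about three percent in simulations. This leaves a basic question. Is the exponential dynamic program needed, or can a richer index, a smaller state space or a compact policy recover the missing revenue?

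Accuracy is central to this question. For deterministic jobs on two identical machines, minimizing weighted completion time is NP-hard, but only because of large numbers. Preemption does not help [9], and a dynamic program that tracks one machine load gives a fully polynomial approximation scheme (FPTAS) [16]. One might expect the same for memoryless jobs. A hardness proof that relied on exponentially small differences in revenue would leave this possibility open.

We rule it out, unless P = PSPACE. With two identical slots, polynomially bounded data and a discount factor close to one, reaching inverse-polynomial accuracy is PSPACE-hard. The same holds for preemptive scheduling of weighted exponential jobs on two machines. Such a gap can be detected by simulation, so we also obtain a limit on representation. Unless PSPACE = MA, some instances have no polynomial-size allocation rule of this accuracy, however much time is spent searching for one.

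The main obstacle is that the model has almost no combinatorial structure. A job is described by two numbers, and the machines are interchangeable. The natural quantity to exploit is the total remaining work. With small data it takes only polynomially many values, so it cannot hold a truth assignment. We store the assignment in the *set* of unfinished jobs, and use the total work to make one random query to that set.

**Related Work.** For exponential jobs on parallel machines, serving the shortest expected jobs first is optimal when weights are equal [3], and static priorities remain optimal under agreeable weights [8]. For general weights, index and myopic rules have asymptotic or constant-factor guarantees in several related models [18, 11, 7, 4]. We know of no published hardness result for independent exponential jobs on identical machines, even for exact optimization.

The closest results are due to Moseley, Pruhs, Uetz and Zhou [12], who prove #P-hardness of nonpreemptive scheduling with two-point processing times, and to Hwang [6], who extends this to Bernoulli jobs on two machines. These results need no weights. They concern the exact optimal value, and they count knapsack solutions through exponentially small cost differences. PSPACE-hardness is known for richer models, including scheduling with a form of precedence constraints [13], restless bandits and queueing networks [15].

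Our reduction starts from IP = PSPACE [17], in the spirit of Condon, Feigenbaum, Lund and Shor [5]. Papadimitriou, Pollner, Saberi and Wajc [14] store an assignment in the unmatched vertices of a graph and test it by late random arrivals. We borrow this outline, but we have no graph in which to write the formula. The quadratic work identity used in the proof of Proposition 4 is classical (see, e.g., [11]).

**Paper structure.** Section 2 defines the auction and the scheduling problem, and Section 3 states the results. Section 4 introduces a one-player game and embeds it in the scheduling problem. Section 5 shows that the game is hard with small numbers. Section 6 returns to auctions, and Section 7 concludes. All proofs are in Appendix A.

## 2. THE MODEL

For a quantity $x_j$ and a set $A$, we write $x(A)=\sum_{j\in A}x_j$. The number $K$ of slots or machines is a fixed constant.

### 2.1 The Multi-Slot Auction

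We use the model of [10] with identical slots.

**Bidders.** There are $N$ bidders, each with one item. Bidder $i$ has a private value $t_i$ for selling it. The values are independent and have known distributions.

**Slots.** In each period $m=0,\dots,M-1$, the website displays at most $K$ of the remaining bidders. A displayed bidder $i$ sells with a known probability $q_i$, independently of everything else, and then leaves. Values and payments in period $m$ are discounted by $\delta^m$.

**Mechanisms.** Bidders report their values at the start. A mechanism specifies the displays and the payments. It is *feasible* if it is Bayesian incentive compatible and individually rational. We denote the optimal expected revenue by $R$.

### 2.2 The Scheduling Problem

There is a set $\mathcal J$ of jobs, all available at time zero, and there are $K$ identical machines. Job $j$ has weight $\nu_j>0$ and an independent exponential processing time with mean $\tau_j$. Preemption is allowed. A nonanticipating policy seeks to minimize $\mathbb E\sum_j\nu_jC_j$, where $C_j$ is the completion time of job $j$.

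By standard dynamic programming [2], some optimal policy chooses the set $X$ of jobs in service as a function of the set $A$ of unfinished jobs. The optimal cost satisfies $V(\emptyset)=0$ and

$$V(A)=\min_{X\subseteq A,\ 1\le |X|\le K}\ \frac{\nu(A)+\sum_{j\in X}V(A\setminus\{j\})/\tau_j}{\sum_{j\in X}1/\tau_j}. \tag{1}$$

We write $V=V(\mathcal J)$.

## 3. COMPLEXITY OF THE OPTIMAL MECHANISM

**THEOREM 1.** *Fix $K\ge2$ and $\eta>0$. It is PSPACE-hard to approximate the optimal revenue of an auction with $K$ identical slots within relative error $N^{-\eta}$. This holds even if all values are uniformly distributed on intervals, and the horizon and the numerators and denominators of all data, including $\delta$, are bounded by a polynomial in $N$.*

Uniform distributions are regular, and identical slots are separable. The theorem therefore applies within the most structured multi-slot setting of [10]. It is derived from the following result.

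**THEOREM 2.** *Fix $K\ge2$. Given a preemptive scheduling instance with integer means and weights written in unary, and a rational number $V^*$, it is PSPACE-hard to distinguish $V\le V^*-1$ from $V\ge V^*+1$. Deciding whether $V\le V^*$ is strongly PSPACE-complete, and $V$ has no FPTAS unless P = PSPACE.*

A website might be content with a good mechanism whose revenue it cannot compute, and it might spend a long time finding one. The next theorem covers this case. Recall that MA is the class of languages with short proofs that can be checked in randomized polynomial time. If PSPACE = MA, the polynomial hierarchy collapses [1].

**THEOREM 3.** *Fix $K\ge2$ and $\eta>0$. Suppose that every instance in Theorem 1 has a feasible mechanism with revenue at least $(1-N^{-\eta})R$ whose allocation rule, for each fixed vector of reports, is computed by a randomized circuit of size at most a fixed polynomial in $N$. Then PSPACE = MA.*

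## 4. THE RACE GAME

### 4.1 Definition

When two nearly identical exponential jobs are served together, the first to finish is decided by a nearly fair coin. The following game is built on this move.

**DEFINITION 4.1.** *A* race game *has a set $I$ of items with positive integer sizes $b_j$ and integer prices $\pi_j$, and positive integers $s<|I|$, $B\le b(I)$ and $\Omega$. A play consists of $s$ races. In each race the player names two distinct remaining items, and a fair coin removes one of them.*

*Let $j_1,\dots,j_s$ be the removed items in order, and let $S$ be their set. Let $j_{s+1},\dots,j_{|I|}$ be the other items in nondecreasing order of size. The cost of the play is*

$$\Gamma=\Omega\,\big(b(S)-B\big)^2+\pi(S)-\sum_{i}u_i\,b_{j_i},\qquad u_i=\begin{cases}i,& i\le s,\\ 2i-s,& i>s.\end{cases} \tag{2}$$

*The minimum expected cost over adaptive strategies is denoted by* $\mathrm{val}$.

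The first term asks the player to hit a target. The last term favors removing small items before large ones. We call $i$ the *position* of item $j_i$.

### 4.2 From Races to Schedules

Let $L$ be a large integer and let $\beta$ be the reciprocal of a much larger integer. Put

$$F=\Omega\,\big(L+b(I)-B\big),\qquad k=|I|+F-s .$$

The scheduling instance has the following jobs.

**Item jobs.** Each $j\in I$ gives a job with

$$\tau_j=1+\beta b_j,\qquad \nu_j=\tau_j+\frac{\beta^2}{2\Omega}\,a_j,\qquad a_j=\frac12-b_j-\frac{\Omega b_j^2+\pi_j}{2F}. \tag{3}$$

**Fillers.** There are $F$ jobs with mean and weight one. For them we set $a_j=b_j=0$. Item jobs and fillers form the set $J$ of *short* jobs.

**Long jobs.** There are $K-1$ jobs with mean $\beta^{-3}$. One has weight $c=k+1-\beta L$. The other $K-2$, which we call *heavy*, have weight $K(\nu(J)+1)$.

The heavy jobs occupy all but two machines. The weight $c$ makes it optimal to use both of these machines for short jobs until $s$ of them finish, and then to give one machine to the remaining long job. The cost of this switch is quadratic in the work left, which yields the first term of (2). The fillers delay every item job that misses the first phase. This long delay turns tiny changes in the weights into arbitrary prices $\pi_j$.

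**PROPOSITION 4.** *Suppose that $|I|$ and all numbers of a race game are at most $Z$ in absolute value. In time polynomial in $Z$, one can choose $L$ and $1/\beta$, both bounded by a polynomial in $Z$, and compute a rational number $\kappa$ such that*

$$\Big|\,V-\kappa-\frac{\beta^2}{4\Omega}\,\mathrm{val}\,\Big|\le\frac{\beta^2}{8\Omega}.$$

## 5. ENCODING A FORMULA WITH SMALL NUMBERS

### 5.1 Tokens and Tests

A *stochastic formula* is a 3-CNF formula whose variables are set in a given order. Each variable is either *random*, and set by a fair coin, or *existential*, and set by a player who sees the earlier values. It is PSPACE-hard to distinguish the following two cases.

- YES: some strategy satisfies the formula with probability one.
- NO: every strategy satisfies it with probability at most $1/2$.

This is a standard form of IP = PSPACE [17] (see also [1, 5]). Shamir's protocol has public coins and perfect completeness. Its messages become existential variables and its coins become random variables. The verifier's final computation is encoded with further existential variables.

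We turn the formula into a game with $n_0$ rounds, one for each variable in order, followed by one for each clause. Each round has its own *tokens*:

- a random variable has one token for each truth value;
- an existential variable has two tokens for each truth value;
- a clause has two tokens for each of its three literals.

In each round the player names two of its tokens, and a fair coin removes one. A *test* is a pair consisting of a clause token and a variable token whose value falsifies that token's literal. The test *fails* if both tokens are removed. By repeating tests, we may number them $0,\dots,2^r-1$, with $2^r$ polynomial in the size of the formula.

**LEMMA 1.** *In the YES case, some strategy never fails a test. In the NO case, every strategy fails some test with probability at least $1/2$.*

### 5.2 The Items

Put $n=n_0+1+r$ and $s=n+3$. Let $\Lambda$ be a large even integer and put $\Omega=\Lambda^7$. In this section and its proofs, $O(\cdot)$ hides a factor that is polynomial in the size of the formula and independent of $\Lambda$. We take $\Lambda$ to be a sufficiently large polynomial in that size.

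Each item has six integer coordinates, listed below. Its size is the sum of its coordinates times their place values. The target $B$ is defined in the same way.

| | selector | label | flag | round | trigger | key |
|---|---|---|---|---|---|---|
| *place value* | $1$ | $\Lambda$ | $\Lambda^2$ | $\Lambda^4$ | $\Lambda^5$ | $\Lambda^6$ |
| token of round $\ell\le n_0$ | 0 | in $\{0,\dots,5\}$, distinct within the round | 0 | $\ell$ | 0 | 0 |
| balancing items, two for each $0\le v\le 5n_0$ | 0 | $v$ | 0 | $n_0+1$ | 0 | 0 |
| selecting items, one for each $0\le i<r$ and $x\in\{0,1\}$ | $x2^i$ | 0 | 0 | $n_0+2+i$ | 0 | 0 |
| $\mathsf{free}$ | 0 | 0 | 0 | $n+1$ | 0 | 0 |
| $\mathsf{fine}$ | 0 | 1 | 0 | $n+1$ | 0 | 0 |
| $\mathsf{null}$, two copies | 0 | 2 | 1 | $n+1$ | 0 | 0 |
| test trigger | 0 | 0 | 2 | 0 | 1 | 0 |
| audit trigger | 0 | 0 | 0 | 0 | 1 | 0 |
| $\mathsf{key}(e,j)$, two copies | $-e$ | $-\mathrm{label}(j)$ | $\mathrm{flag}(j)$ | $-\mathrm{round}(j)$ | 0 | 1 |
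| *target* | 0 | $5n_0$ | 2 | $n(n+1)/2$ | 1 | 1 |

There are keys for every test $e$ and for five choices of $j$: the two tokens of $e$, $\mathsf{free}$, $\mathsf{fine}$ and $\mathsf{null}$. Items other than triggers and keys are called *basic*. The sequence $j_1,\dots,j_n$ is the *opening*. It is *orderly* if $j_\ell$ belongs to round $\ell$ for every $\ell\le n$.

The intended play has four parts.

1. The player makes an orderly opening, using the balancing round to bring the sum of labels to $5n_0$. The selectors then sum to a uniformly random test $e$.
2. The two triggers race.
3. If the audit trigger was removed, the two copies of $\mathsf{null}$ race. If the test trigger was removed, $\mathsf{free}$ races against a remaining token of $e$. When $e$ has failed there is no such token, and $\mathsf{free}$ races against $\mathsf{fine}$.
4. The two copies of $\mathsf{key}(e,j_{n+2})$ race.

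Every such play hits the target. The player must complete the opening before learning which trigger is removed. The possibility of an audit therefore fixes the label and round sums of the opening. Once these sums are fixed, the key identifies the item removed in race $n+2$.

### 5.3 The Prices

Race $n+2$ may remove an item far out of order. We price the keys so that they refund the cost of doing so.

For $1\le \ell\le n$, let $P_\ell$ be the set of basic items in rounds $1,\dots,\ell$. Put $\theta_\ell=s+2|P_\ell|-3\ell-\tfrac12$. For an integer $y$ and $\iota\in\{0,1\}$, define

$$\psi_\ell(y,\iota)=\frac{y(y+1)}2+(n+2)\iota+x(s+x+1)+\theta_\ell\,(y+\iota),\qquad x=|P_\ell|-y-\iota. \tag{4}$$

For a key, let $d$ be the sum of $-u_i\,\mathrm{round}(j_i)$ over the positions of all keys, when that key is in position $s$ and the other keys occupy the last positions in order of size.

Triggers have price zero. A basic item $j$ has price $\Lambda^4\sum_{\ell:\,j\in P_\ell}\theta_\ell$. The price of $\mathsf{key}(e,j)$ is

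$$\Lambda^3\,1\{j=\mathsf{fine}\}-\Lambda^4\Big(d+\sum_{\ell=1}^n\psi_\ell\big(\ell,1\{j\in P_\ell\}\big)\Big). \tag{5}$$

All prices are integers of order $O(\Lambda^4)$, and all numbers of the game are polynomially bounded.

**DEFINITION 5.1.** *A play is* proper *if $b(S)=B$, the opening consists of basic items, $j_{n+1}$ is a trigger, and $j_{n+3}$ is a copy of $\mathsf{key}(e,j_{n+2})$, where $e$ is the sum of the selectors in the opening.*

**LEMMA 2.** *There is a number $\Gamma_1$, computable in polynomial time, such that every proper play has cost*

$$\Gamma=\Gamma_1+\Lambda^4D+\Lambda^3\,1\{j_{n+2}=\mathsf{fine}\}+O(\Lambda^2),$$

*where $D=0$ if the opening is orderly and $D\ge1/2$ otherwise.*

Some improper plays are cheaper than proper ones. The next lemma shows that aiming for them does not pay.

**LEMMA 3.** *Fix any opening and any deterministic strategy for the last three races. Then at least one of the following holds:*

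*(i) race $n+1$ is between the two triggers, and every resulting play is proper;*

*(ii) the conditional expected cost is at least $\Gamma_1+\Lambda^4$.*

**PROPOSITION 5.** *In the YES case, $\mathrm{val}\le\Gamma_1+O(\Lambda^2)$. In the NO case, $\mathrm{val}\ge\Gamma_1+2^{-r-3}\Lambda^3-O(\Lambda^2)$.*

## 6. FROM SCHEDULES TO AUCTIONS

In the auction, two bidders can sell in the same period, which would disrupt the races. The inverse-polynomial gap lets us ignore this event while keeping the horizon polynomial.

Take a scheduling instance with at most $Z$ jobs and integer means and weights in $[1,Z]$. Let $h\le1/\tau(\mathcal J)$ be the reciprocal of an integer greater than one. Create one bidder for each job, with

$$q_j=\frac h{\tau_j},\qquad t_j\text{ uniform on }[\nu_j,\nu_j+h^2],\qquad \delta=1-h^2,\qquad M=h^{-3}. \tag{6}$$

The *reward* of an allocation policy is the expected discounted sum of the weights $\nu_j$ of the bidders who sell. Let $W$ be the largest reward of any policy.

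**PROPOSITION 6.** *With $O(\cdot)$ hiding a polynomial in $Z$,*

$$W=\nu(\mathcal J)-hV+O(h^2),\qquad W\le R\le W+Zh^2 .$$

The lower bound on $R$ comes from a mechanism that ignores the reports. The hardness is thus caused by the departures, and it does not depend on which notion of incentive compatibility is used.

## 7. CONCLUSION

One slot can be allocated optimally by sorting. We have shown that with two identical slots, and a discount factor given in the input, even inverse-polynomial accuracy is PSPACE-hard. Unless P = PSPACE, the dynamic program of [10] cannot be replaced by a pseudo-polynomial algorithm or an FPTAS. The same is true of preemptive two-machine scheduling of weighted exponential jobs.

Our theorems leave room for a scheme that is polynomial for each fixed accuracy, and they are consistent with the good average behavior of the $q\nu$ rule reported in [10]. They also need $\delta$ close to one. For fixed $\delta<1$, truncating the horizon gives a $(1-\varepsilon)$-optimal allocation in time $N^{O(\log(1/\varepsilon))}$ times a polynomial in the input length. Finally, the reduction uses preemption to set aside the job that survives a race. We have not proved the analogue of Theorem 2 without preemption.

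## APPENDIX

## A. PROOFS

**Proof of Proposition 4.** In this proof, $O_Z(\cdot)$ hides a fixed polynomial in $Z$, and $O(\cdot)$ hides a fixed polynomial in $Z$ and $L$. We take $L$ to be a sufficiently high power of $Z$, and then $1/\beta$ to be a sufficiently high power of $L$. Short jobs then have means in $[1,2]$ and weights in $[1/2,2]$. A *constant* is a number that depends on neither the policy nor the completion order. All constants below are explicit and computable in polynomial time.

*Step 1: the long jobs may be assumed never to finish.* The expected completion time of a long job is $\beta^{-3}$ plus its expected time out of service. After subtracting a constant, the cost therefore accrues at rate $\nu(A)+z$. Here $A$ is the set of unfinished short jobs, and $z$ is the total weight of the unfinished long jobs that are out of service. Once $A$ is empty, an optimal policy serves all long jobs, and this rate is zero.

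A policy that always serves some short job while $A\ne\emptyset$ has remaining cost $O(1)$ from any state. Serving only long jobs until the next completion costs at least $\beta^{-3}/(2K)$. Hence an optimal policy always serves a short job while one remains.

Under any such policy, each completion before $A$ empties is that of a long job with probability $O(\beta^3)$. Setting the completion rates of long jobs to zero changes each transition probability and each mean time between completions by $O(\beta^3)$. There are $O(1)$ completions, so the optimal cost changes by $O(\beta^3)$. We work in this modified model from now on, with policies that always serve a short job.

*Step 2: a pathwise formula.* Let $j_1,\dots,j_{|J|}$ be the completion order of the short jobs. Let $A_i$, $X_i$ and $z_i$ be the unfinished short jobs, the short jobs in service and the value of $z$ just before the $i$th completion. Put $v_i=|X_i|$.

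Given the past, step $i$ has mean duration $1/\lambda_i$, where $\lambda_i=\sum_{j\in X_i}1/\tau_j$. A job $j\in X_i$ finishes first with probability $1/(\lambda_i\tau_j)$. Thus $\tau_{j_i}$ has conditional mean $v_i/\lambda_i$. It follows that the expected cost equals the expectation of

$$\sum_i\tau_{j_i}\,\frac{\nu(A_i)+z_i}{v_i}. \tag{7}$$

If a heavy job is out of service, the fraction in (7) is at least $\nu(J)+1$. Otherwise $(v_i,z_i)$ is $(2,c)$, $(1,0)$ or $(1,c)$, and the fraction is

$$\tfrac12\big(\nu(A_i)+c\big),\qquad \nu(A_i),\qquad\text{or}\qquad \nu(A_i)+c .$$

For $i\le s$ we have $|A_i|\ge k+1$, so $\nu(A_i)-c\ge\beta L-O(\beta^2)\ge\beta/2$. For $i>s$ we have $|A_i|\le k$, so $c-\nu(A_i)\ge1-O(\beta)\ge1/2$.

For any fixed completion order, (7) is therefore minimized by choosing $(2,c)$ in the first $s$ steps and $(1,0)$ afterwards. We call this the *two-phase* choice and write $H$ for the resulting value of (7). Any other choice costs at least $H+\beta/4$.

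*Step 3: evaluating $H$.* Let $S=\{j_1,\dots,j_s\}$ and $T=J\setminus S$, so that $|T|=k$. With the two-phase choice, put $\hat C_{j_i}=\sum_{i'\le i}\tau_{j_{i'}}/v_{i'}$. Then

$$H=\sum_{j\in J}\nu_j\hat C_j+\frac c2\,\tau(S),\qquad 2\hat C_{j_i}=u_i+O(\beta).$$

Let $\Phi(A)=\frac12\big(\tau(A)^2+\sum_{j\in A}\tau_j^2\big)$. Since $\Phi(A)-\Phi(A\setminus\{j\})=\tau_j\tau(A)$ for $j\in A$,

$$\sum_{j\in J}\tau_j\hat C_j=\sum_i\frac{\tau_{j_i}\tau(A_i)}{v_i}=\tfrac12\Phi(J)+\tfrac12\Phi(T).$$

Adding $\frac c2\tau(S)$ gives a constant plus $\frac14\big[(\tau(T)-c)^2+\sum_{j\in T}\tau_j^2\big]$. We have

$$\tau(T)-c=\beta\big(L+b(T)\big)-1,\qquad \sum_{j\in T}\tau_j^2=k+2\beta b(T)+\beta^2\sum_{j\in T}b_j^2 .$$

The terms $\pm2\beta b(T)$ cancel. Using (3), we obtain for a constant $\kappa_0$

$$H=\kappa_0+\frac{\beta^2}{4\Omega}\Big[\Omega\big(L+b(T)\big)^2+\Omega\sum_{j\in T}b_j^2+\sum_iu_ia_{j_i}+O(\beta)\Big]. \tag{8}$$

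Since $L+b(T)=F/\Omega+\big(B-b(S)\big)$, the first term in the bracket equals $\Omega(b(S)-B)^2+2Fb(T)$ plus a constant.

For an item job $j$ in position $i$, put $\tilde u_j=u_i-2F\cdot1\{j\in T\}$. By (3),

$$\sum_iu_ia_{j_i}=\sum_{j\in I}a_j\tilde u_j+F\,|T\cap I|-2Fb(T)-\Omega\sum_{j\in T}b_j^2-\pi(T\cap I).$$

Let $\rho$ be the number of fillers in $S$, so that $|T\cap I|=|I|-s+\rho$. Substituting in (8) gives, for a constant $\kappa_1$,

$$H=\kappa_1+\frac{\beta^2}{4\Omega}\big(G+O(\beta)\big),\qquad G=\Omega\big(b(S)-B\big)^2+\pi(S\cap I)+F\rho+\sum_{j\in I}a_j\tilde u_j . \tag{9}$$

In particular, $G=O(1)$, and $H$ varies by only $O(\beta^2)$ over all orders. A policy that departs from the two-phase choice loses $\beta/4$, so it is improved by switching to any two-phase continuation at its first departure. Hence an optimal policy is two-phase.

Such a policy names two short jobs in each of the first $s$ steps and then chooses the order of $T$ freely. Each named job finishes first with probability $1/2+O(\beta)$. Making these probabilities exactly $1/2$ changes $\mathbb E\,G$ by $O(\beta)$.

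*Step 4: minimizing $\mathbb E\,G$ under fair races.* Given the first $s$ completions, $G$ is minimized by ordering $T$ by nonincreasing $a_j$. For large $L$, the last term of $a_j$ in (3) is below $1/2$ in absolute value. This order therefore lists the fillers first and then the item jobs by nondecreasing size. Under it, $|\tilde u_j|\le2|I|$ for every item, and so

$$G=F\rho+O_Z(1).$$

Naming a filler in a race raises $\rho$ with probability at least $1/2$. Since $F\ge L$ is large, an optimal policy names only item jobs. Then $\rho=0$, and the numbers $\tilde u_j$ are exactly the position weights of the corresponding play of the race game. By (2), (3) and (9),

$$G=\Gamma+\tfrac12\sum_{i=1}^{|I|}u_i+O_Z(1/F).$$

Combining the four steps gives $V=\kappa+\frac{\beta^2}{4\Omega}\big(\mathrm{val}+O_Z(1/L)+O(\beta)\big)$ for a constant $\kappa$. Our choice of $L$ and $\beta$ makes the two errors at most $1/2$ in total. □

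**Proof of Lemma 1.** The removed variable tokens define an assignment. In the YES case, the player follows a winning strategy by naming the two tokens of the desired value. For each clause it then names the two tokens of a true literal. No test fails.

Conversely, any strategy in the token game induces a randomized strategy for the formula, since each random variable is set by a fresh fair coin. In the NO case, some clause is false with probability at least $1/2$. Whichever token of that clause is removed belongs to a failed test. □

**Proof of Lemma 2.** All coordinates and their sums are $O(1)$. For large $\Lambda$, sizes are therefore ordered lexicographically by coordinates, starting from the highest place value. For the same reason, $b(S)=B$ holds if and only if all six coordinate sums match the target.

If $b(S)=B$, then $S$ consists of one key, one trigger and $n+1$ basic items. Let the key have position $\alpha$ and the trigger position $\gamma$. The items outside $S$ appear in this order: basic items by round, then the other trigger, then the keys. The trigger and the keys outside $S$ thus occupy fixed positions. Hence the trigger and key coordinates contribute

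$$\Gamma_0+(s-\alpha)\Lambda^6+(n+1-\gamma)\Lambda^5 \tag{10}$$

to the last term of (2), where $\Gamma_0=O(\Lambda^6)$ does not depend on the play. The selector, label and flag coordinates contribute $O(\Lambda^2)$.

In a proper play, (10) equals $\Gamma_0$. The round coordinates of the keys contribute $\Lambda^4d$, where $d$ is the number associated with the removed key. The basic items occupy a fixed set of positions, and each satisfies

$$\mathrm{round}(j)=n+1-|\{\ell:j\in P_\ell\}|.$$

Their round coordinates and prices together therefore contribute a constant of order $O(\Lambda^4)$ plus $\Lambda^4\sum_{\ell=1}^nD_\ell$, where

$$D_\ell=\sum_{i:\,j_i\in P_\ell}u_i+\theta_\ell\,|P_\ell\cap S| .$$

Let $\Gamma_1$ be $\Gamma_0$ plus this constant. Adding the price (5) of the key gives the stated formula, with

$$D=\sum_{\ell=1}^n\big(D_\ell-\psi_\ell(\ell,\iota_\ell)\big),\qquad \iota_\ell=1\{j_{n+2}\in P_\ell\}.$$

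Fix $\ell$, and let $y$ be the number of items of $P_\ell$ in the opening. The $x=|P_\ell|-y-\iota_\ell$ items of $P_\ell\setminus S$ occupy positions $s+1,\dots,s+x$, whose weights sum to $x(s+x+1)$. So $D_\ell=\psi_\ell(y,\iota_\ell)$ if the $y$ items occupy the first $y$ positions, and $D_\ell\ge\psi_\ell(y,\iota_\ell)+1$ otherwise. By (4),

$$\psi_\ell(y,\iota)-\psi_\ell(y-1,\iota)=3(y-\ell)+2\iota-\tfrac52 .$$

For both values of $\iota$, this difference is at most $-1/2$ when $y\le\ell$ and at least $1/2$ when $y>\ell$. The $\ell$th term of $D$ is therefore zero if the items of $P_\ell$ in the opening are exactly $j_1,\dots,j_\ell$, and it is at least $1/2$ otherwise. All terms vanish exactly when the opening is orderly. □

**Proof of Lemma 3.** Call a play *fatal* if $b(S)\ne B$ or if a key is removed before race $s$. If $b(S)\ne B$, then $\Gamma\ge\Lambda^7-O(\Lambda^6)$. If $b(S)=B$, then (10) gives

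$$\Gamma=\Gamma_1+(s-\alpha)\Lambda^6+(n+1-\gamma)\Lambda^5+O(\Lambda^4). \tag{11}$$

Thus a fatal play costs at least $\Gamma_1+\Lambda^6/2$, and every play costs at least $\Gamma_1-2\Lambda^5$. If a fatal play can occur, it has conditional probability at least $1/8$, and (ii) follows.

Assume from now on that no fatal play can occur. If the opening contains a trigger, then $\gamma\le n$, and (11) gives (ii). So assume also that the opening consists of basic items. We prove (i).

Race $n+1$ cannot name a key. Suppose that it names a basic item, and consider the outcome in which this item is removed. Race $n+2$ must then be between the two triggers, since removing anything else is fatal. Let $\phi$ be the total flag of the $n+1$ removed basic items. The outcome in which the test trigger is removed requires $\phi=0$. The outcome in which the audit trigger is removed requires $\phi\ge1$, because a key has flag at most one. This is a contradiction. Hence race $n+1$ is between the triggers, race $n+2$ removes a basic item, and race $n+3$ removes a key.

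The test trigger can be removed, so the opening has total flag zero. If the audit trigger is removed, the last two items must then both have flag one. They are $\mathsf{null}$ and $\mathsf{key}(e,\mathsf{null})$ for some test $e$. Comparing coordinates with the target shows that the opening has selector sum $e$, label sum $5n_0$ and round sum $n(n+1)/2$. These plays are proper.

Now suppose that the test trigger is removed, followed by an item $j$ and by $\mathsf{key}(e',j')$. The flags give $j'\ne\mathsf{null}$. The sums just found for the opening show that $j$ and $j'$ have the same round and the same label. A token, $\mathsf{free}$ or $\mathsf{fine}$ is determined by its round and label, so $j=j'$. This item has selector zero, so $e'=e$. These plays are proper as well. □

**Proof of Proposition 5.** In the YES case, the player follows the intended play of Section 5.2, using the strategy of Lemma 1 in the first $n_0$ rounds. Every play is proper, the opening is orderly, and $\mathsf{fine}$ is never named. Lemma 2 gives the upper bound.

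For the NO case, define a function $Y$ of the opening. If the opening is not orderly, let $Y=2$. If it is orderly, its selectors sum to a test $e$; let $Y=1$ if both tokens of $e$ lie in the opening, and $Y=0$ otherwise. We claim that under any deterministic strategy,

$$\mathbb E[\Gamma\mid\text{opening}]\ge\Gamma_1+\tfrac14\Lambda^3\,Y-O(\Lambda^2). \tag{12}$$

This is clear in case (ii) of Lemma 3. In case (i), Lemma 2 gives (12) directly when $Y=0$ or $Y=2$. When $Y=1$, the test trigger is removed with probability $1/2$. The only items that can then follow in a proper play are $\mathsf{free}$ and $\mathsf{fine}$, so both are named. Thus $\mathsf{fine}$ is removed with probability $1/4$, and Lemma 2 again gives (12).

It remains to bound $\mathbb E\,Y$. Consider the first race $\ell\le n$ in which a strategy names an item outside round $\ell$. With conditional probability at least $1/2$ the opening is not orderly, so the conditional mean of $Y$ is at least one. Any continuation that names only items of the current round has $Y\le1$. We may therefore assume that the strategy always names items of the current round.

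The first $n_0$ races then form a play of the token game, and $e$ is uniform and independent of that play. Lemma 1 gives $\mathbb E\,Y\ge2^{-r-1}$, and (12) completes the proof. □

**Proof of Theorem 2.** Put $\Gamma^*=\Gamma_1+2^{-r-4}\Lambda^3$. For large $\Lambda$, Proposition 5 gives $\mathrm{val}\le\Gamma^*-1$ in the YES case and $\mathrm{val}\ge\Gamma^*+1$ in the NO case. By Proposition 4, $V$ lies below or above $\kappa+\beta^2\Gamma^*/(4\Omega)$, respectively, by at least $\beta^2/(8\Omega)$.

Multiply all means and all weights by $Q=8\Omega F/\beta^2$. They become polynomially bounded integers, and all costs are multiplied by $Q^2$. The gap is then at least one, which proves the first assertion. Since $V\le\nu(\mathcal J)\tau(\mathcal J)$ is polynomially bounded, an FPTAS would distinguish the two cases in polynomial time.

For membership in PSPACE, scale the data to integers. Let $E$ be the product of the integers $\sum_{j\in X}\prod_{i\in X\setminus\{j\}}\tau_i$ over all $X$ with $1\le|X|\le K$. Since $K$ is fixed, $E$ has polynomial bit length. Induction in (1) shows that $E^{|A|}V(A)$ is an integer. A depth-first evaluation of (1) therefore uses polynomial space. □

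**Proof of Proposition 6.** For $X\subseteq A$ with $1\le|X|\le K$, put

$$\Delta(A,X)=\nu(A)-\sum_{j\in X}\frac{V(A)-V(A\setminus\{j\})}{\tau_j}.$$

By (1), $\Delta(A,X)\ge0$, with equality for an optimal $X$. Put $U(A)=\nu(A)-hV(A)$. This is nonnegative because $V(A)\le\nu(A)\tau(A)$.

Suppose that $X$ is displayed in state $A$, and let $A'$ be the next state. Two or more sales occur with probability $O(h^2)$. Hence

$$\begin{aligned}\mathbb E\big[\nu(A\setminus A')+\delta U(A')\big]-U(A)&=h\,\mathbb E\big[V(A)-V(A')\big]-h^2\,\mathbb E\,U(A')\\&=-h^2\Delta(A,X)+O(h^3).\end{aligned} \tag{13}$$

If nobody is displayed, the left side of (13) is $-h^2U(A)\le0$.

Under any policy, bidder $j$ is displayed at most $1/q_j$ times in expectation. The expected number of periods with a nonempty display is thus at most $\tau(\mathcal J)/h$. Multiply (13) by $\delta^m$, take expectations and sum over periods. The left side telescopes to the reward plus $\delta^M\mathbb E\,U(A_M)-U(\mathcal J)$, where $A_M$ is the final state. Therefore every policy, including randomized and history-dependent ones, has reward at most $U(\mathcal J)+O(h^2)$.

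Now display an optimal set of (1) in every nonempty state. Then $\Delta=0$ throughout. By Markov's inequality, $A_M\ne\emptyset$ with probability at most $\tau(\mathcal J)/(hM)=O(h^2)$. The same sum shows that the reward is at least $U(\mathcal J)-O(h^2)$. This proves the formula for $W$.

By individual rationality, revenue is at most the expected discounted sum of the values of the bidders who sell. This sum is at most $W+Zh^2$. Conversely, the website can ignore the reports, run a policy with reward $W$, and charge bidder $j$ the amount $q_j\nu_j$ for each display. This mechanism is feasible because $t_j\ge\nu_j$, and it earns $W$. □

**Proof of Theorem 1.** We may assume that $1/\eta$ is an integer. Apply (6) to an instance of Theorem 2, with $1/h$ a sufficiently large polynomial in $Z$. Put $R^*=\nu(\mathcal J)-hV^*$. By Proposition 6,

$$W\ge R^*+\tfrac34h\quad\text{if }V\le V^*-1,\qquad\qquad W\le R^*-\tfrac34h\quad\text{if }V\ge V^*+1. \tag{14}$$

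Add dummy bidders until the total number of bidders is

$$N=\big(4(\nu(\mathcal J)+1)/h\big)^{1/\eta}.$$

Each dummy has selling probability one, a value uniform on $[0,h^2/N]$, and weight zero. The dummies do not change $W$, and they add at most $h^2$ to the total value. Hence $W\le R\le W+h/8$ and $R\le\nu(\mathcal J)+1$.

All data are now bounded by a polynomial in $N$, and $N$ is polynomial in the original input length. A relative error of $N^{-\eta}$ in $R$ is an additive error of at most $h/4$. By (14), comparing such an estimate with $R^*$ distinguishes the two cases. □

**Proof of Theorem 3.** Use the instances from the proof of Theorem 1. In the first case of (14), the assumed mechanism has revenue at least $R^*+h/2$. By individual rationality, the expected discounted value of its sales is at least as large. Values exceed weights by at most $h/8$ in total. So for some vector of reports, its allocation policy has reward at least $R^*$, and by assumption this policy has a polynomial-size circuit. In the second case of (14), every policy has reward at most $R^*-3h/4$.

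The prover sends the circuit. The verifier simulates the $M$ periods, treating any invalid output as an empty display. The outcome of each run lies in $[0,\nu(\mathcal J)]$, so polynomially many independent runs estimate the reward within $h/4$ with probability at least $2/3$. The verifier accepts if the estimate is at least $R^*-h/4$. This places a PSPACE-hard problem in MA. Since MA is contained in PSPACE, the two classes are equal. □
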